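# Analyzing Bellman Error Features Under Arbitrary State Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Bellman error basis functions when the fixed points that generate them are weighted by an arbitrary distribution. We show that they still tighten the approximation error at the rate of value iteration, apart from a one-time loss for each feature supplied in another way, and we find the sharp constant for this loss. We also prove a maximum norm bound for every Markov chain and a faster rate for reversible chains.

## 1. Introduction

A linear value-function approximator is limited by its features, and good features are hard to design by hand. One remedy is to solve for a linear fixed point, add its Bellman error to the basis, and repeat. Parr, Painter-Wakefield, Li and Littman (2007) called the resulting features Bellman Error Basis Functions (BEBFs). Their main theorem shows that, starting from any first feature, each BEBF reduces the distance from the true value function to the span of the basis at the rate of value iteration. The theorem requires projections weighted by the stationary distribution, and it measures error in the corresponding $L_2$ norm. They left other weightings and the maximum norm open, although their own experiments used unweighted projections.

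Later analyses have followed two lines. The first permits inexact features and keeps the stationary weighting (Geramifard et al., 2013; Fard et al., 2013; Xia & Wainwright, 2022). The second identifies BEBFs with a Krylov basis (Petrik, 2007; Parr et al., 2008). This identification does not depend on the weighting, but it needs the basis to start from the reward function. With even one other starting feature, the weighting affects which space is generated. The fixed points that drive the process can then be arbitrarily inaccurate (Kolter, 2011).

Our main contribution is to remove the stationary weighting from the theorem of Parr et al. Suppose that the ratio of the weighting to the stationary distribution varies over states by a factor $\chi$, and that the basis includes $m$ arbitrary features. With discount factor $\gamma$, we prove that any $k$ BEBFs together multiply the approximation error by at most

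$$\gamma^k\left(\frac{\chi+1}{2\sqrt\chi}\right)^{\min(m,k)}.$$

The original rate is the case $\chi=1$. The extra factor does not involve the horizon, the number of states, or the conditioning of the fixed point equations, and it cannot be improved. A simple average of the fixed points converges at the same rate.

We then consider two further settings. In the maximum norm, we prove a bound that uses no stationary distribution and no coverage assumption, and that determines the worst-case number of BEBFs up to a constant factor. For reversible chains, we show that the number of BEBFs scales with the square root of the horizon under any weighting, up to logarithms. Finally, we construct the examples behind the lower bounds.

## 2. Formal Framework and Notation

We consider a Markov chain with $n$ states, transition matrix $P$, reward vector $R$ and discount $\gamma\in(0,1)$. The Bellman operator is $TV=R+\gamma PV$. With $A=I-\gamma P$, the value function is $V^*=A^{-1}R$, and the Bellman error of $V$ is

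$$TV-V=A(V^*-V).$$

Projections are weighted by a fixed distribution $\mu$ with positive entries, and $\langle x,y\rangle_\mu=\sum_s\mu[s]x[s]y[s]$. Given features $\phi_1,\phi_2,\ldots$, write

$$S_j=\operatorname{span}(\phi_1,\ldots,\phi_j),\qquad E_j=S_j+\mathbb RV^*,$$

with $S_0=\{0\}$. The *linear fixed point* at step $j$ is the vector $\hat V_j\in S_{j-1}$ whose Bellman error is $\mu$-orthogonal to $S_{j-1}$. This is the solution found by least-squares temporal difference learning (LSTD; Bradtke & Barto, 1996).

The feature $\phi_j$ is a *BEBF* if $\phi_j=T\hat V_j-\hat V_j\ne0$. For the procedure to be well defined, we assume that the fixed point exists and is unique at each such step. We assume nothing about how close its equations are to singular. If the Bellman error is zero, then $V^*$ has been found and the procedure stops. By uniqueness, $V^*\notin S_{j-1}$ whenever $\phi_j$ is a BEBF.

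All other features are called *free*. They need only be linearly independent of their predecessors, so they may be hand designed, inherited from another policy, or badly estimated. We consider a basis with $m$ free features and $k\ge1$ BEBFs, and write $\mathcal B$ for the set of BEBF indices.

Except in the maximum norm analysis, we assume that $P$ has a positive stationary distribution $\rho$. Norms and inner products of value functions are $\rho$-weighted unless marked otherwise. Jensen's inequality gives $\|P\|\le1$, so $\|A^{-1}\|\le1/(1-\gamma)$. We measure the mismatch between $\mu$ and $\rho$ by

$$\chi=\frac{\max_s\mu[s]/\rho[s]}{\min_s\mu[s]/\rho[s]},\qquad K=\frac{\chi+1}{2\sqrt\chi},$$

and the quality of a basis by

$$d_j=\min_{V\in S_j}\|V^*-V\|,\qquad \delta_j=\min_{V\in S_j}\|V^*-V\|_\infty.$$

## 3. Basis Expansion

For $\mu=\rho$, Theorem 3.4 of Parr et al. (2007) states that a BEBF gives $d_{j-1}-d_j\ge\|V^*-\hat V_j\|-\|V^*-T\hat V_j\|$. Together with the contraction of $T$ and the fixed point bound of Van Roy (1998), this yields

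$$d_j\le\gamma d_{j-1},\qquad \|V^*-\hat V_j\|\le\frac{d_{j-1}}{\sqrt{1-\gamma^2}}.\tag{1}$$

Both inequalities can fail when $\mu\ne\rho$. This raises three questions:

- How much progress can be lost, and can an accurate value function still be recovered from the fixed points?
- Is there a guarantee at every state that makes no reference to $\rho$?
- Can BEBFs beat value iteration when the weighting is wrong?

We take these up in turn.

### 3.1. Arbitrary Weightings

In this subsection the free features may occur anywhere in the sequence. We first separate them from the BEBFs.

**Lemma 3.1** *There is a $\mu$-orthogonal projection $Q$ with an $m$-dimensional kernel such that, for every $j\in\mathcal B$ and $z\in S_j$, the vector $Qz$ is a combination of the BEBFs $\phi_i$ with $i\le j$. Moreover,*

$$z-Qz\in S_{j-1},\qquad A^{-1}Qz\in E_{j-1}.$$

**Proof:** Gram–Schmidt orthogonalization under $\mu$ preserves each $S_j$ and leaves the BEBFs unchanged. Let $Q$ project onto the $\mu$-orthogonal complement of the orthogonalized free features. On $S_j$, it deletes the free components, all of which have index less than $j$. Finally, $A^{-1}\phi_i=V^*-\hat V_i\in E_{j-1}$ for each BEBF with $i\le j$. ∎

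The next lemma is a form of the classical Kantorovich–Wielandt inequality.

**Lemma 3.2** *Every $\mu$-orthogonal projection has $\rho$-weighted operator norm at most $K$.*

**Proof:** Let $\tau=(\chi-1)/(\chi+1)$, and let $\nu$ be the multiple of $\mu/\rho$ with entries in $[1-\tau,1+\tau]$. If $\langle x,y\rangle_\mu=0$, then $|\langle x,y\rangle|=|\langle x,(1-\nu)y\rangle|\le\tau\|x\|\|y\|$. Hence $\|x+y\|^2\ge(1-\tau^2)\|x\|^2=\|x\|^2/K^2$. ∎

**Lemma 3.3** *Let $M=I-(1-\gamma^2)A^{-1}$, and let $(y_i)$ and $(z_i)$ be $\rho$-orthonormal families. The product of the $p$ largest singular values of the matrix with entries $\langle y_i,MQz_j\rangle$ is at most $\gamma^pK^{\min(m,p)}$.*

**Proof:** We have $MAx=\gamma(\gamma x-Px)$ and

$$\|Ax\|^2-\|\gamma x-Px\|^2=(1-\gamma^2)(\|x\|^2-\|Px\|^2)\ge0.$$

Thus $\|M\|\le\gamma$, and the $i$th singular value of the matrix is at most $\gamma$ times that of $Q$, taken in the $\rho$-weighted norm. The singular values of $Q$ are at most $K$ by Lemma 3.2. Since $Q$ is the identity on a subspace of codimension $m$, the min-max principle shows that at most $m$ of them exceed 1. ∎

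Our main result says that individual BEBFs may fall short of the rate $\gamma$, but the combined shortfall over the whole run is at most one factor of $K$ per free feature. The proof adapts a determinant argument of Moret (1997), in the form given by Blechta (2021).

**Theorem 3.4** *For every weighting $\mu$ and every set of BEBF steps $J\subseteq\mathcal B$,*

$$\prod_{j\in J}\frac{d_j}{d_{j-1}}\le\gamma^{|J|}K^{\min(m,|J|)}.$$

*In particular, if the free features come first, then $d_{m+k}\le\gamma^kK^{\min(m,k)}d_m$.*

**Proof:** We may assume $d_j>0$ for all $j\in J$. For $j\in J$, choose unit vectors $z_j\in S_j$ and $y_j\in E_j$ that are $\rho$-orthogonal to $S_{j-1}$ and $E_{j-1}$, respectively. Both families are orthonormal.

The orthogonal complement of $S_{j-1}$ in $E_j$ is a plane. It contains $z_j$, $y_j$, and the component of $V^*$ orthogonal to $S_{j-1}$. This component has length $d_{j-1}$ and is perpendicular to $y_j$. Computing in two ways the area of the parallelogram that it spans with $z_j$ gives

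$$d_j=d_{j-1}|\langle y_j,z_j\rangle|.$$

By Lemma 3.1,

$$MQz_j-z_j=(Qz_j-z_j)-(1-\gamma^2)A^{-1}Qz_j\in E_{j-1}.$$

Therefore $\langle y_i,MQz_j\rangle=\langle y_i,z_j\rangle$ for $i\ge j$, and this is zero for $i>j$. The matrix with entries $\langle y_i,MQz_j\rangle$, for $i,j\in J$, is thus triangular, and its determinant has absolute value $\prod_{j\in J}d_j/d_{j-1}$. Lemma 3.3 bounds this determinant. ∎

For the sequences studied by Parr et al., which have one arbitrary first feature, the entire cost of the wrong weighting is a single factor $K$.

It remains to replace the second inequality in (1). Since any one fixed point may be poor, we average them:

$$\bar V=\sum_{j\in\mathcal B}\alpha_j\hat V_j,\qquad \alpha_j=\frac{\|\phi_j\|_\mu^{-2}}{\sum_{i\in\mathcal B}\|\phi_i\|_\mu^{-2}}.$$

These are the residual smoothing weights familiar from Krylov methods (see Eiermann & Ernst, 2001). They require no knowledge of $\rho$. We have $T\bar V-\bar V=\sum_j\alpha_j\phi_j$. Because the BEBFs are $\mu$-orthogonal, this vector has the least $\mu$-norm among all combinations of BEBFs whose coefficients sum to 1.

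**Theorem 3.5** *Let $d=d_{j_0-1}$, where $j_0$ is the first BEBF step. If $\gamma^kK^m<1$, then*

$$\|V^*-\bar V\|\le\frac{(1+\gamma)\sqrt\chi\,K^m\gamma^{k-1}}{1-K^m\gamma^k}\,d.$$

**Proof:** Let $e$ be the component of $V^*$ that is $\rho$-orthogonal to $S_{j_0-1}$, so $\|e\|=d$. Define $z_j$ as above for all $j\in\mathcal B$. Expand $Qz_j$ in BEBFs, and let $c_j$ be the sum of the coefficients. Then $A^{-1}Qz_j-c_je\in S_{j-1}$, so

$$MQz_j+(1-\gamma^2)c_je\in z_j+S_{j-1}.$$

Put $D_{ij}=\langle z_i,MQz_j\rangle$ and $f_i=(1-\gamma^2)\langle z_i,e\rangle$. The matrix $D+fc^T$ is triangular with unit diagonal. The norm of the adjugate of $D$ is the product of the $k-1$ largest singular values of $D$. Lemma 3.3 and Bessel's inequality give

$$1=\det D+c^T\operatorname{adj}(D)f\le\gamma^kK^m+(1-\gamma^2)\gamma^{k-1}K^md\,\|c\|_2.\tag{2}$$

In particular $c\ne0$. Let $z=\sum_jc_jz_j/\|c\|_2^2$. The coefficients of $Qz$ in the BEBFs sum to 1, so

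$$\|T\bar V-\bar V\|_\mu\le\|Qz\|_\mu\le\|z\|_\mu.$$

Changing norms gives $\|T\bar V-\bar V\|\le\sqrt\chi\,\|z\|=\sqrt\chi/\|c\|_2$. Now apply (2) and $\|A^{-1}\|\le1/(1-\gamma)$. ∎

Once $\gamma^kK^m\le1/2$, the error is at most $4\sqrt\chi K^m\gamma^{k-1}d$. The horizon factor $1/\sqrt{1-\gamma^2}$ of (1) does not appear.

### 3.2. Maximum Norm

From here on, $m\ge1$ and the free features come first. The preceding proofs rely on Euclidean geometry, so for the maximum norm we construct a good approximation directly. The idea is to run value iteration while injecting free features, in amounts that keep every Bellman error $\mu$-orthogonal to $S_m$. We state the construction in a form that also covers accelerated iterations.

Suppose $V^*\notin S_{m+k}$. Let the columns of $\Psi$ be a basis of $S_m$, and let $W$ be the $m\times n$ matrix for which $\Psi W$ is the $\mu$-orthogonal projection onto $S_m$. Choose $e\in E_m\setminus S_m$ and put $F=[e,\Psi]$. Let $\ell$ be the linear functional on $E_{m+k}$ that vanishes on $S_{m+k}$ and has $\ell(e)=1$.

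An iteration is described by a generating function

$$H(\zeta)=b(\zeta)\big(c(\zeta)I-\zeta P\big)^{-1}=\sum_{i\ge0}h_i(P)\zeta^i,$$

where $b$ and $c$ are real polynomials, $c(0)\ne0$, and $h_i(p)$ is the $i$th Taylor coefficient of $b(\zeta)/(c(\zeta)-\zeta p)$. We require that $H$ have no poles in $|\zeta|<1$, and that $H(\beta)$ be a nonzero multiple of $A^{-1}$ for some $\beta\in(0,1)$. Define matrices $C_i$ by

$$G(\zeta)=WH(\beta)^{-1}H(\zeta)F=C_0+(\zeta-\beta)\sum_{i\ge0}C_{i+1}\zeta^i.$$

We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

**Lemma 3.6** *Suppose that $\beta<r<1$ and*

$$\|C_0\|_{\mathrm F}^2+(r^2-\beta^2)\sum_{i\ge0}r^{2i}\|C_{i+1}\|_{\mathrm F}^2\le(m+1)Y.\tag{3}$$

*Then there are vectors $v_i\in\mathbb R^{m+1}$, with first entries $a_i$, such that*

$$\sum_{i\ge0}r^{2i}\|v_i\|_2^2=1,\qquad\Big|\sum_{i\ge0}a_i\beta^i\Big|\ge\frac1{2Y^{m/2}},$$

*and the vector $x=\sum_{i\le k}h_{k-i}(P)Fv_i$ satisfies*

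$$x\in E_{m+k},\qquad WAx=0,\qquad \ell(x)=\sum_{i\le k}h_{k-i}(1/\gamma)\,a_i.$$

**Proof:** We first find a null vector of $G$. Let $u(\zeta)$ be the vector of signed $m\times m$ minors of $G(\zeta)$. Then $Gu=0$, and the first entry of $u(\beta)$ is $\det(W\Psi)=1$. The Cauchy–Binet formula and the inequality of arithmetic and geometric means give

$$\|u\|_2^2=\det(GG^*)\le\big(\|G\|_{\mathrm F}^2/m\big)^m.$$

The Fejér–Riesz theorem writes a nonnegative trigonometric polynomial, not identically zero, as the squared modulus of a polynomial with no zeros inside the circle. This polynomial can be taken real if the trigonometric polynomial is even. Apply the theorem to $\|u\|_2^2$ on $|\zeta|=r$, after clearing denominators. We obtain a real rational function $o$, analytic on $|\zeta|\le r$ and nonzero on $|\zeta|<r$, with $|o|=\|u\|_2$ on the circle.

The rational function $v=u/o$ has norm 1 on the circle, so it has no poles in the closed disk. Let $v_i$ be its Taylor coefficients. Parseval's identity gives the first claim.

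Let $\omega$ be the Poisson measure for the point $\beta$, which has density $(r^2-\beta^2)/|\zeta-\beta|^2$ relative to the uniform distribution on the circle. Since $\int(G-C_0)\,d\omega=0$, Parseval's identity shows that $\int\|G\|_{\mathrm F}^2\,d\omega$ is the left side of (3). Since $|o|^{2/m}$ is subharmonic,

$$|o(\beta)|^{2/m}\le\int\|u\|_2^{2/m}\,d\omega\le(1+1/m)Y.$$

Thus $|o(\beta)|\le2Y^{m/2}$. This proves the second claim, because $\sum_ia_i\beta^i=1/o(\beta)$.

Next we use the BEBFs. Let $\mathcal N_j=\{y\in E_{m+j}:WAy=0\}$. Uniqueness of the first fixed point means that $WA\Psi$ is invertible, so $\dim\mathcal N_j=j+1$. For $j<k$, it follows that

$$\mathcal N_j=\operatorname{span}(A^{-1}\phi_{m+1},\ldots,A^{-1}\phi_{m+j+1}),\tag{4}$$

since these $j+1$ vectors are independent and lie in $\mathcal N_j$. Hence $y\in\mathcal N_j$ implies $Ay\in S_{m+j+1}$. It follows that $Py=(y-Ay)/\gamma$ lies in $E_{m+j+1}$, and that $\ell(Py)=\ell(y)/\gamma$.

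Finally, write $X=HFv=\sum_jx_j\zeta^j$, so that $x=x_k$. From $Gv=0$ we get $WAx_j=0$ for every $j$. The identity

$$c(\zeta)X=\zeta PX+b(\zeta)Fv$$

expresses $x_j$ through its predecessors, $Px_{j-1}$, and the columns of $F$. By induction, $x_j\in\mathcal N_j$ for $j\le k$. Applying $\ell$ to the coefficients of this identity up to order $k$ replaces $P$ by $1/\gamma$ and $Fv_i$ by $a_i$. This gives the formula for $\ell(x)$. ∎

The role of $K$ now passes to the *coherence* $\Lambda\ge1$ of the free features. For any $\mu$-orthonormal basis $\psi_1,\ldots,\psi_m$ of $S_m$, it is defined by

$$\Lambda^2=\max_s\frac1m\sum_{i=1}^m\psi_i[s]^2.$$

For a single feature, $\Lambda=\|\phi_1\|_\infty/\|\phi_1\|_\mu$. The coherence depends on neither $P$ nor $R$.

**Theorem 3.7** *For every Markov chain and every weighting $\mu$,*

$$\delta_{m+k}\le\frac{2(2\Lambda)^{m+1}}{\sqrt{1-\gamma}}\,\gamma^{k/2}\,\delta_m.\tag{5}$$

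*More generally, $\delta_{m+k}\le\eta\,\delta_m$ for every $r\in(\gamma,1)$, where*

$$\eta=2\Big(1+\Lambda^2\frac{r^2-\gamma^2}{1-r^2}\Big)^{m/2}\left(\Lambda\sqrt{\frac{m+1}{1-r^2}}+\frac{\gamma}{\sqrt{r^2-\gamma^2}}\right)\Big(\frac\gamma r\Big)^k.$$

*If $\eta\le1/2$ and one more BEBF is generated, then the average $\bar V$ of the $k+1$ fixed points satisfies $\|T\bar V-\bar V\|_\mu\le4\eta\,\delta_m$.*

**Proof:** We may assume $\delta_{m+k}>0$. Take $\Psi$ to be $\mu$-orthonormal. Take $e=(V^*-V)/\delta_m$, where $V\in S_m$ attains $\delta_m$. Each row of $F$ has squared length at most $(m+1)\Lambda^2$.

Use $H(\zeta)=(I-\zeta P)^{-1}$ and $\beta=\gamma$. Since $AH(\zeta)=I+(\zeta-\gamma)PH(\zeta)$, we have $C_i=WP^iF$. The rows of $P^iF$ are averages of the rows of $F$, and $\|Wy\|_2\le\|y\|_\mu$. Therefore

$$\|C_0\|_{\mathrm F}^2\le m+1,\qquad\|C_i\|_{\mathrm F}^2\le(m+1)\Lambda^2.$$

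So (3) holds with $Y=1+\Lambda^2(r^2-\gamma^2)/(1-r^2)$. Take $x$ from Lemma 3.6, and note that $\gamma^k\ell(x)=\sum_{i\le k}a_i\gamma^i$. The Cauchy–Schwarz inequality gives

$$\gamma^k\|x\|_\infty\le\eta_1:=\Lambda\sqrt{\frac{m+1}{1-r^2}}\Big(\frac\gamma r\Big)^k,\qquad\Big|\sum_{i>k}a_i\gamma^i\Big|\le\eta_2:=\frac{\gamma}{\sqrt{r^2-\gamma^2}}\Big(\frac\gamma r\Big)^k.$$

Put $\Gamma=2Y^{m/2}$ and $q=\delta_{m+k}/\delta_m\le1$. Since $x\in\ell(x)e+S_{m+k}$, we have $q|\ell(x)|\le\|x\|_\infty$. Hence

$$q/\Gamma\le q\big(\gamma^k|\ell(x)|+\eta_2\big)\le\eta_1+\eta_2=\eta/\Gamma.$$

This is the general bound. For (5), set $r=\sqrt\gamma$ and use $Y\le2\Lambda^2$ and $\sqrt{m+1}+1\le2\cdot2^{m/2}$.

If $\eta\le1/2$, then $\gamma^k|\ell(x)|\ge1/(2\Gamma)$, so $y=\delta_mx/\ell(x)$ has $\|y\|_\infty\le2\eta\delta_m$. With one more BEBF, (4) also holds for $j=k$. Thus $y$ is a combination of the vectors $V^*-\hat V_j$. The coefficients sum to 1, since $\ell$ takes the value $\delta_m$ on $y$ and on each of these vectors. Consequently $\|T\bar V-\bar V\|_\mu\le\|Ay\|_\mu\le2\|y\|_\infty$. ∎

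Taking $r=1-1/k$ for large $k$ gives $\delta_{m+k}/\delta_m=O(k^{(m+1)/2}\gamma^k)$, with a constant that depends only on $m$, $\Lambda$ and $\gamma$. The span therefore converges at the exponential rate of value iteration even at states to which $\mu$ gives almost no weight.

The theorem also applies to policy iteration with unweighted projections, when exact BEBFs are regenerated for each policy from the same free features. For uniform $\mu$, we have $\|V^*-\bar V\|_\infty\le\sqrt n\,\|T\bar V-\bar V\|_\mu/(1-\gamma)$. If rewards are bounded by 1, then

$$O\left(\frac{1}{1-\gamma}\Big(m\log2\Lambda+\log\frac{n}{(1-\gamma)\epsilon}\Big)\right)$$

BEBFs evaluate each policy to within $\epsilon$ at every state. By the standard bound for approximate policy iteration (Bertsekas & Tsitsiklis, 1996), the successive greedy policies have asymptotic loss at most $2\gamma\epsilon/(1-\gamma)^2$.

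### 3.3. Reversible Chains

A chain is reversible if $P$ is self-adjoint under $\rho$. If also $\mu=\rho$, the fixed point equations are symmetric, and the classical analysis of conjugate gradients gives acceleration. Other weightings generally destroy the symmetry. The acceleration survives nonetheless.

**Theorem 3.8** *Let $P$ be reversible and let $\beta=\gamma/(1+\sqrt{1-\gamma^2})$. For every weighting $\mu$,*

$$d_{m+k}\le\frac{9(3K)^m}{\sqrt{1-\beta}}\,\beta^{k/2}\,d_m.$$

**Proof:** Assume $d_{m+k}>0$. Choose $F$ with $\rho$-orthonormal columns, so that $\|Wy\|_2\le K\|y\|$ by Lemma 3.2. Use $r=\sqrt\beta$ and

$$H(\zeta)=(1+\zeta)\big((1+\zeta^2)I-2\zeta P\big)^{-1}.$$

This choice is admissible because the spectrum of $P$ lies in $[-1,1]$ and $1/\gamma=(\beta+1/\beta)/2$. Its coefficients satisfy $h_i((z+1/z)/2)=\sum_{|l|\le i}z^l$, so

$$\|h_i(P)\|\le2i+1,\qquad h_i(1/\gamma)=\frac{\beta^{-i}-\beta^{i+1}}{1-\beta}.$$

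On an eigenvector of $P$ with eigenvalue $p=\cos\theta$, the operator $(H(\beta)^{-1}H(\zeta)-I)/(\zeta-\beta)$ acts as

$$\frac{1+2p-\beta-(1+\beta)\zeta}{(1+\beta)(1-2p\zeta+\zeta^2)}=\sum_{i\ge0}\left(\cos((i+1)\theta)+\frac{(1-\beta)(1+p)}{1+\beta}\,\frac{\sin((i+1)\theta)}{\sin\theta}\right)\zeta^i.$$

The $i$th coefficient is at most $g_i=1+2(i+1)(1-\beta)/(1+\beta)$ in absolute value. By Minkowski's inequality,

$$\Big(\beta(1-\beta)\sum_i\beta^ig_i^2\Big)^{1/2}\le\sqrt\beta+2\sqrt{\frac{\beta}{1+\beta}}\le1+\sqrt2.$$

Since $\|C_0\|_{\mathrm F}^2\le(m+1)K^2$ and $\|C_{i+1}\|_{\mathrm F}^2\le(m+1)K^2g_i^2$, condition (3) holds with $Y=9K^2$.

Take $x$ from Lemma 3.6. The Cauchy–Schwarz inequality and $\sum_i(2i+1)^2\beta^i\le8/(1-\beta)^3$ give

$$(1-\beta)\beta^k\|x\|\le\sqrt{\frac{8\beta^k}{1-\beta}}.$$

In the same way,

$$\Big|\sum_{i\ge0}a_i\beta^i-(1-\beta)\beta^k\ell(x)\Big|=\Big|\sum_{i>k}a_i\beta^i+\sum_{i\le k}a_i\beta^{2k+1-i}\Big|\le\sqrt{\frac{2\beta^k}{1-\beta}}.$$

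The ratio $q=d_{m+k}/d_m$ satisfies $q\le1$ and $q|\ell(x)|\le\|x\|$. As in the previous proof, $q\le2(3K)^m(\sqrt8+\sqrt2)\sqrt{\beta^k/(1-\beta)}$, which implies the claim. ∎

Since $1-\beta\ge\frac12\sqrt{1-\gamma}$, the error falls by a factor $\epsilon\le1-\gamma$ after $O\big((m\log3K+\log(1/\epsilon))/\sqrt{1-\gamma}\big)$ BEBFs.

### 3.4. Comparison with Earlier BEBF Analyses

Geramifard et al. (2013) give a rate for features within angle $\cos^{-1}\gamma$ of the Bellman error. Fard et al. (2013) analyze BEBFs fitted through random projections. Xia and Wainwright (2022) prove convergence bounds for reversible chains that can be superlinear. These analyses allow estimation error, which we do not treat, but all of them use the stationary weighting. The Krylov equivalence of Parr et al. (2008) accounts for the case $m=0$ of Theorem 3.4, in which the span does not depend on $\mu$.

### 3.5. Comparison with Off-Policy LSTD Bounds

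Error bounds for a fixed basis under a general weighting involve the inverse of the LSTD matrix (Yu & Bertsekas, 2010; Scherrer, 2010). Kolter's (2011) example shows that the error of a single fixed point can indeed be arbitrarily large. Theorems 3.5 and 3.7 avoid this dependence because they concern the whole sequence. Some of the fixed points in a long run may be poor, but they cannot all be poor.

### 3.6. Comparison with Krylov Methods

Eliminating the free features turns BEBF generation into a Krylov iteration for $A-A\Psi(WA\Psi)^{-1}WA$, a rank-$m$ perturbation of $A$. Blechta (2021) proved that low-rank perturbations preserve the linear convergence of GMRES up to a prefactor. His prefactor involves the singular values of the perturbation and the norm of an inverse. Here the perturbation is unbounded as $WA\Psi$ approaches singularity, even with $\chi$ fixed. Factoring through $Q$ is what gives the constant $K^m$, and it also allows free features in the middle of a run.

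Hyvönen and Nevanlinna (2000) used complex analysis to obtain Krylov bounds that tolerate low-rank perturbations, and Lemma 3.6 is in that spirit. For $\chi=1$, the Bellman error bound inside the proof of Theorem 3.5 matches the optimal rate for fixed point iterations found by Park and Ryu (2022).

## 4. Worst-Case Examples

Theorem 3.4 allows each free feature to delay convergence by $\log K/\log(1/\gamma)$ steps. We now show that the full delay can occur whenever this number is an integer. Other values of $K$ are covered by rounding the delay down.

**Theorem 4.1** *Let $m,k,L$ be positive integers, let $\epsilon>0$, and choose $\chi$ so that $K=\gamma^{-L}$. There are a chain with positive transition probabilities, a reward vector, a weighting with mismatch at most $\chi$, and $m$ free features with $\Lambda\le2K^2$, for which the first $k$ BEBFs are well defined and*

$$\min\left(\frac{d_{m+k}}{d_m},\frac{\delta_{m+k}}{\delta_m}\right)\ge(1-\epsilon)\min(1,\gamma^kK^m).$$

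**Proof:** The errors are nonincreasing, so we may assume $k\ge mL$. We build an example with singular fixed point equations and then perturb it.

*The chain.* Take one main cycle of length $N>k$ and $m$ side cycles of length $2L$. Within each cycle, state $s$ moves to $s-1$, so indicator vectors satisfy $P\mathbf 1_s=\mathbf 1_{s+1}$. Let $\rho$ give each cycle mass $1/(m+1)$, spread uniformly. For $t\in[1,\chi]^m$, let $\mu_t$ be proportional to $t_i\rho$ on states $0,\ldots,L-1$ of side cycle $i$, and to $\rho$ elsewhere.

Each side cycle supports one free feature, given by

$$\phi[s]=\gamma^s,\qquad\phi[L+s]=\sqrt\chi\,\gamma^s\qquad(0\le s<L).$$

Using $\gamma^L=2\sqrt\chi/(\chi+1)$, we find

$$u:=A\phi=\frac{\chi-1}{\chi+1}\big(\sqrt\chi\,\mathbf 1_L-\mathbf 1_0\big).$$

On side cycle $i$, up to a common positive factor,

$$\langle P^ju,\phi\rangle_{\mu_t}=\gamma^j(\chi-t_i)\quad(0\le j<L),\qquad\langle P^Lu,\phi\rangle_{\mu_t}=\sqrt\chi\,(t_i-1).\tag{6}$$

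On each side cycle, define

$$U_j=\operatorname{span}(\phi,P\phi,\ldots,P^j\phi)=\operatorname{span}(\phi,u,\ldots,P^{j-1}u),$$

so that $AU_j=\operatorname{span}(u,\ldots,P^ju)$. The reward is $\sigma P^Lu$ on each side cycle, for a small $\sigma>0$, and $\mathbf 1_0$ on the main cycle. On the main cycle, $V^*[s]=\gamma^s/(1-\gamma^N)$.

*Limits of runs.* If the current span is $S$, then the next BEBF $w$ satisfies

$$w\in\mathbb RR+AS,\qquad w\perp_{\mu_t}S,\qquad w\ne0.\tag{7}$$

Any step satisfying (7) extends the support of $S$ along the main cycle by at most one state, starting from state 0. Since $N>k$, the span excludes $V^*$ throughout the first $k$ steps.

Call $t$ *regular* if the first $k$ fixed points are unique. The point $(1,\ldots,1)$ is regular, because there $\mu_t=\rho$ and $\langle y,Ay\rangle\ge(1-\gamma)\|y\|^2$. By induction on the step, the determinants of the fixed point equations are rational functions of $t$ that are defined and nonzero at this point. Regular points are therefore dense.

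Record a run as $t$ together with its $k$ BEBFs, scaled to unit $\rho$-norm. A *limit run* is a point in the closure of the set of regular runs. By compactness, every $t$ has a limit run. Limit runs also satisfy (7). Orthogonality passes to the limit and keeps the features independent, and $V^*$ stays outside their span, so the spaces $\mathbb RR+AS=A(\mathbb RV^*+S)$ converge.

*The delay.* We claim that if $t_1=\cdots=t_i=\chi$ and the other coordinates are less than $\chi$, then some limit run at $t$ has the following span after $iL$ steps: $U_L$ on each of the first $i$ side cycles, $U_0$ on the others, and zero on the main cycle.

The case $i=0$ is immediate. For the inductive step, let $t_i$ increase to $\chi$ in the claim for $i-1$, and pass to a convergent subsequence. This gives a limit run with the span required after $(i-1)L$ steps.

Suppose that its span has since changed only on cycle $i$, where it is $U_j$ with $j<L$. Write the next feature as $w=cR-AV$, with $V$ in the span. By (6), the free feature of cycle $i$ is $\mu_t$-orthogonal to $AV$ but not to $R$. Thus $c=0$, and the first two conditions in (7) apply to each cycle separately:

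- On the main cycle, $V=0$, so $w=0$.
- On a later side cycle, $w$ is a multiple of $u$ that is orthogonal to $\phi$. By (6), it is zero.
- On an earlier side cycle, $w\in AU_L$. By (6), orthogonality to $\phi$ eliminates the $P^Lu$ term. Then $w$ lies in $U_L$ and is orthogonal to $U_L$, so it is zero.

Hence $w$ is a nonzero element of $AU_j$ on cycle $i$, and it enlarges $U_j$ to $U_{j+1}$. Repeating this $L$ times proves the claim.

*The bounds.* At $t=(\chi,\ldots,\chi)$, we now have a limit run whose first $mL$ steps do not touch the main cycle. After $k$ steps, its span vanishes on the main states $s\ge k-mL$. Compare the values of $V^*$ on these states with $d_m\le\|V^*\|$ and $\delta_m\le\|V^*\|_\infty$. For large $N$ and then small $\sigma$, both error ratios strictly exceed $(1-\epsilon)\gamma^{k-mL}$.

At this $t$, the normalizing constant of $\mu_t$ is at most $(1+\chi)/2$. Each free feature therefore has $\|\phi\|_{\mu_t}^2\ge2\chi\gamma^{2L}/((m+1)(1+\chi))$ and $\|\phi\|_\infty^2=\chi$. Their supports are disjoint, so

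$$\Lambda^2\le(1+\chi)K^2<4K^4.$$

These strict inequalities also hold for a nearby regular run. A regular run depends continuously on $P$, so they still hold after replacing $P$ by $(1-\xi)P+\xi\mathbf 1\rho^T$ for small $\xi>0$. This chain has positive transition probabilities and stationary distribution $\rho$. ∎

The same examples settle the number of BEBFs needed in the maximum norm.

**Corollary 4.2** *Let $m\ge1$, $\gamma\ge1/2$, $0<\epsilon\le1-\gamma$ and $\Lambda_0\ge8$. The least $k$ that guarantees $\delta_{m+k}\le\epsilon\delta_m$ for all problems with $\Lambda\le\Lambda_0$ is*

$$\Theta\left(\frac{m\log\Lambda_0+\log(1/\epsilon)}{1-\gamma}\right),$$

*with absolute constants.*

**Proof:** For $\gamma\ge1/2$, the quantities $\log(1/\gamma)$ and $1-\gamma$ agree within a factor of 2. The upper bound then follows from (5). For the lower bound, take $L=\lfloor\log(\Lambda_0/2)/(2\log(1/\gamma))\rfloor\ge1$, so that $2K^2\le\Lambda_0$. Theorem 4.1 rules out every $k<mL+\log(1/\epsilon)/\log(1/\gamma)$. ∎

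## 5. Future Work

Our analysis concerns exact BEBFs under a fixed weighting. Theorem 3.4 can absorb a few badly estimated features by counting them as free, but small errors in every feature need a different argument. The same is true of a weighting that changes at every step. For reversible chains, we have not shown that the dependence on $m$ and $K$ is tight, since the cycles of Section 4 are not reversible.

## 6. Conclusion

We have shown that the convergence of BEBFs does not depend on stationary weighting. Under any weighting, the approximation error falls at the rate of value iteration after a delay that is linear in the number of free features and logarithmic in the mismatch, and this delay is attained in the worst case. Corresponding guarantees hold for an average of the fixed points, in the maximum norm for every chain, and at an accelerated rate for reversible chains.
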